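\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sm}{\operatorname{Sm}}
\newcommand{\dT}[1]{\|#1\|_{\mathbb T}}
\newcommand{\nF}[1]{\|#1\|_{\mathcal F}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
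\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title[Exact drift inference with unknown Hurst indices]{Exact randomized confidence sets for the drift of multi-mixed fractional Brownian motion with unknown Hurst indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one path of $Z(t)=\theta t+\sum_{r=1}^m\alpha_rB^{H_r}(t)$, sampled at $N$ times with a fixed spacing. The number $m$ of components is known, while all scales and Hurst indices are unknown. We construct randomized confidence sets for $\theta$ whose coverage equals $1-\beta$ for every $N$ and every parameter value. When the $m$ indices are distinct, these sets are asymptotically equivalent to the interval of an oracle who knows the covariance. Distinctness is necessary: for $\beta<1/2$, where two indices coincide, every exact set is unbounded with probability at least $1-2\beta$. We also determine how many components exact inference can tolerate. The largest $m$ for which some exact test has nontrivial two-sided power is asymptotic to the number of integers up to $N$ that share the most frequent largest prime factor. The construction is an existence proof and is informative only for very large $N$.
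\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fractional Brownian motion (fBm) $B^H$ with Hurst index $H\in(0,1)$ is the centred Gaussian process that starts at $0$, has stationary increments and satisfies $\Var B^H(t)=t^{2H}$ \cite{MVN}. Sums of independent fBms, known as mixed or multi-mixed fBm \cite{Cheridito,MAS}, model noise with several scaling regimes. We study
\begin{equation}\label{eq:model}
Z(t)=\theta t+\sum_{r=1}^m\alpha_rB^{H_r}(t),
\end{equation}
where the $B^{H_r}$ are independent and $\alpha_r>0$. The data are $Z(h),\dots,Z(Nh)$ for a fixed $h>0$, and the parameter of interest is the drift $\theta$.

If the indices and the ratios of the scales are known, \eqref{eq:model} is a Gaussian linear model. Generalized least squares is then efficient \cite{HNXZ,MRS}, and the Student interval has exactly the nominal coverage at every sample size.

For unknown indices the theory is mostly asymptotic; see \cite{RY,TYZ} for estimation. Al-Harby and Mliki \cite{AM} asked how much of the exact inference survives when the indices are estimated. For a common scale and distinct indices in $(1/2,1)$ they proved that the plug-in Student interval is asymptotically valid. In their simulations with two components and $N=500$, a nominal $95\%$ interval covers in $83.5\%$ of the samples. They also note that the exact Student theory no longer applies once the components have their own scales; see \cite[Section~7]{AM} and, for sub-fractional noise, \cite[Remark~3.4]{AMA}.

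Maximizing a $p$-value over a confidence set for the nuisance parameters \cite{Dufour,BB} gives coverage at least $1-\beta$ in finite samples. The Student interval has a stronger property: its coverage \emph{equals} $1-\beta$, so the associated test is similar. Whether this can be kept is a problem of Behrens--Fisher type. The classical constructions of similar tests, due to Scheff\'e \cite{Scheffe}, Wijsman \cite{Wijsman} and Linnik \cite{Linnik}, concern independent samples and exponential families with constrained parameters; see \cite{McCormack} for a recent algebraic treatment of unbiased tests. The finite-sample methods of \cite{DT} use the Markov property. Exact Monte Carlo sets are available for the index of one fBm \cite{Angelini}, because there the hypothesis fixes the law up to scale. In \eqref{eq:model} there is a single, generally non-Markovian path, and the hypothesis leaves $2m$ parameters free. We are not aware of an exact and consistent procedure for the drift, even for $m=1$.

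We prove the following results.
\begin{enumerate}
\item Exact and efficient inference (Theorem~\ref{thm:main}). For every known $m$ there are randomized confidence sets for $\theta$ with coverage exactly $1-\beta$, for all $N$, all scales and all indices in $(0,1)$. If the indices are distinct, then with probability tending to one the set lies between the oracle interval shrunk by the factor $1-\varepsilon$ and the oracle interval enlarged by the factor $1+\varepsilon$.
\item Necessity of the restrictions (Proposition~\ref{prop:over}). Where two indices coincide, an exact test has power at most $2\beta$ against every drift. For $\beta<1/2$ the first result therefore fails if only an upper bound for $m$ is known, and for $m\ge2$ no exact set is almost surely bounded.
\item The number of components that exactness can tolerate (Theorem~\ref{thm:count}). The largest $m$ for which an exact test based on $N$ observations has nontrivial two-sided power is asymptotic to
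$$
\max_p\#\{k\le N:\ p\text{ is the largest prime factor of }k\}=Ne^{-(\sqrt2+o(1))\sqrt{\log N\log\log N}} .
$$
\end{enumerate}

The first result rests on three constructions. For any stationary Gaussian sequence, very small correlations between time-symmetric linear statistics can be cancelled \emph{exactly} in expectation by a uniformly small correction. For independent Gaussian variables, a polynomial relation between the variances yields bounded statistics with mean zero. This is the idea of Wijsman's $D$-method \cite{Wijsman}, and we give a version whose output is uniformly close to a plug-in test. Finally, self-similarity provides nearly uncorrelated statistics, one of them a nearly efficient estimator of $\theta$, whose variances satisfy such a relation.

Section~\ref{sec:model} fixes the notation and the benchmark. Sections~\ref{sec:corr}--\ref{sec:design} contain the three constructions, and Section~\ref{sec:main} combines them. Section~\ref{sec:m} treats the number of components, and Section~\ref{sec:concl} lists open questions.

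\section{Model, filters and the oracle interval}\label{sec:model}

\subsection{The observations}
Let $X\in\R^N$ be the vector of increments $Z(kh)-Z((k-1)h)$. It is stationary and Gaussian with mean $\theta h\one$. Its covariance matrix is a linear function of
$$
v(k)=\Var(X_1+\dots+X_k)=\sum_{r=1}^mw_rk^{2H_r},\qquad w_r=\alpha_r^2h^{2H_r},\quad 1\le k\le N .
$$
The nuisance parameter is $\psi=(w_1,\dots,w_m,H_1,\dots,H_m)\in\Psi_m=(0,\infty)^m\times(0,1)^m$. Let $\Psi_m^\circ$ be the convex subset on which $H_1<\dots<H_m$.

\begin{definition}
Fix $\beta\in(0,1)$. A measurable $\phi:\R^N\to[0,1]$ is an \emph{exact test} if $\E_{0,\psi}\phi(X)=\beta$ for all $\psi\in\Psi_m$. Its confidence set is $\cC=\{\vartheta\in\R:\phi(X-\vartheta h\one)\le U\}$, where $U$ is uniform on $[0,1]$ and independent of $X$.
\end{definition}

For an exact test, $\Prob_{\theta,\psi}(\theta\in\cC)=1-\beta$ for all $\theta$ and $\psi$.

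\subsection{Filters}
We write $z=e^{2\pi i\lambda}$, and $\dT\lambda$ for the distance from $\lambda$ to $\Z$. A vector $u\in\R^N$ is identified with the polynomial $\sum_ku_kz^{k-1}$. Thus $|u|$ is a function of $\lambda$, while $\|u\|$ is the Euclidean norm, which is also the $L^2$ norm on the circle. If $f$ is the spectral density of $X$, put $[R]=\int_0^1Rf\,d\lambda$. Then $\Cov(u^\top X,u'^\top X)=[\re(u\bar u')]$. We call $u$ symmetric or antisymmetric if reversing its coordinates gives $u$ or $-u$. For $u$ symmetric and $u'$ antisymmetric, $\re(u\bar u')=0$. Hence the symmetric and antisymmetric parts of $X$ are independent.

Let $N$ be even. To a sine polynomial $S(\lambda)=2\sum_{1\le k<N/2}a_k\sin2\pi k\lambda$ we attach
$$
W(S)=\sum_ka_k\bigl\{Z((N/2+k)h)-Z((N/2-k)h)\bigr\}=u_S^\top X .
$$
The vector $u_S$ is symmetric, $\one^\top u_S=S'(0)/(2\pi)$, and $u_{S_1}\bar u_{S_2}=S_1S_2/|1-z|^2$. For an even trigonometric polynomial $Q$ with $Q(0)=0$, the spectral representation of fBm gives
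\begin{equation}\label{eq:mellin}
\langle Q\rangle:=\Bigl[\frac{Q}{|1-z|^2}\Bigr]=\sum_rw_r\,\cM Q(H_r),\qquad \cM Q(H)=c_H\int_0^\infty Q(\lambda)\lambda^{-2H-1}d\lambda ,
\end{equation}
where $c_H>0$ is smooth in $H$. Replacing $Q(\lambda)$ by $Q(b\lambda)$ multiplies $\cM Q(H)$ by $b^{2H}$.

A function $g$ is \emph{regular at scale $\delta$, with size $A$,} if $|\partial^\alpha g|\le A(C/\delta)^{|\alpha|}\alpha!^2$ for all $\alpha$. We omit the size when it is $O(1)$. This is the Gevrey class of order two \cite[Sections~1.3, 1.4 and~8.4]{Hormander}. It contains cut-off functions and partitions of unity. It is preserved by products, and by multiplication with functions that are analytic and bounded in a complex $\delta$-neighbourhood of the support. If $g$ is periodic or has bounded support, integration by parts bounds its Fourier transform by $CA\exp(-c\sqrt{\delta\|\xi\|})$. We use the polynomial inequalities of Bernstein, Markov and Nikolskii as in \cite[Chapter~4]{DL}.

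\subsection{Oracle inference}
Let $\hat\theta$ be the generalized least squares estimator computed with the true $\psi$, and let $V_N$ be its variance. With $z_\beta=\Phi^{-1}(1-\beta/2)$ put
$$
I_N(a)=\bigl[\hat\theta-az_\beta V_N^{1/2},\ \hat\theta+az_\beta V_N^{1/2}\bigr].
$$
The oracle interval is $I_N(1)$. For a common scale it is asymptotically equivalent to the Student interval with known indices. A \emph{profile} is an even function $\omega$, regular at scale $1$, with compact support in $(-\frac12,\frac12)$ and $\int\omega=1$. Put $e_\omega(H)=\Var\int\omega\,dB^H$ and
$$
\kappa(H)=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad \bar V_N=h^{-2}w_m\kappa(H_m)N^{2H_m-2}.
$$

\begin{lemma}\label{lem:oracle}
\textup{(a)} If $\psi\in\Psi_m^\circ$, then $V_N\sim\bar V_N$.

\textup{(b)} For $H_0\in(0,1)$ and $\delta>0$ there is a profile with $|e_\omega/\kappa-1|\le\delta$ in a neighbourhood of $H_0$.
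\end{lemma}

\begin{proof}
(a) Adenstedt's theorem \cite{Adenstedt} concerns a spectral density $|1-z|^{2a}g$ with $a>-1/2$ and $g$ continuous and positive. It states that the best linear unbiased estimator of the mean has variance asymptotic to $g(0)\Gamma(2a+1)N^{-2a-1}/B(a+1,a+1)$. As in \cite[Section~2]{AM}, we apply it with $a=\frac12-H_m$ and $g(0)=w_m\Gamma(2H_m+1)\sin\pi H_m$. The duplication and reflection formulas turn the constant into $w_m\kappa(H_m)$.

(b) The weight proportional to $(\frac14-t^2)^{1/2-H_0}$ with integral one has variance $\kappa(H_0)$ \cite{NVV}. This variance is a multiple of $\int|\hat\omega(\xi)|^2|\xi|^{1-2H_0}d\xi$, so it changes arbitrarily little when the weight is slightly contracted and then mollified. For the resulting profile, $e_\omega$ is continuous.
\end{proof}

\section{Removing small correlations}\label{sec:corr}

In this section $X$ is any centred stationary Gaussian vector with a spectral density, $N\ge4$ is even, and all constants are absolute. Let $\|x\|_*$ be the distance from $x$ to $\R\one$.

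Let $R\ge0$ be a nonzero even trigonometric polynomial of degree less than $N$. By the Fej\'er--Riesz theorem \cite[Chapter~1]{GS} there is a unique real polynomial $o(R)$ of the same degree, positive at $0$ and without zeros in the open unit disc, with $|o(R)|^2=R$. It depends continuously on $R$, and its value at $z=1$ is $\sqrt{R(0)}$. If $R_1/R$ is smooth and positive, then
\begin{equation}\label{eq:outer}
o(R_1)=o(R)\exp\bigl(\Pi\log(R_1/R)\bigr),\qquad \Pi g=\tfrac12(g+i\tilde g),
\end{equation}
where $\tilde g$ is the conjugate function. By the theorem of M.~Riesz, $\Pi$ is bounded on $L^p$ for $1<p<\infty$. The factor $o(R)$ is useful because
\begin{equation}\label{eq:cos}
\E\cos\bigl(o(R)^\top X\bigr)=e^{-[R]/2}.
\end{equation}
The estimator in \eqref{eq:cos} is not continuous in $R$ for the supremum norm. The next lemma repairs this by means of a purely antisymmetric perturbation.

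\begin{lemma}\label{lem:noise}
There is a constant $C_0$ with the following property. For $\Lambda\ge\max(N,C_0)$ there is a centred Gaussian antisymmetric vector $\eta$ with $\E\|\eta\|^2\le3/\Lambda$ such that the functions $\Gamma_R(x)=\E\cos\bigl(o(R+|\eta|^2)^\top x\bigr)$ satisfy
$$
\sup_x|\Gamma_R(x)-\Gamma_{R_1}(x)|\le C_0\Lambda^{-1/2}
$$
whenever $R,R_1$ are even, have degree at most $N-3$ and values in $[0,\Lambda]$, $R(0)=R_1(0)$, and $\|R-R_1\|_\infty\le\Lambda^{-C_0}$.
\end{lemma}

\begin{proof}
We take $\eta=tz^{N/2-1}(1-z)+y$ with $y$ antisymmetric. At first we fix $t$ with $\Lambda^{-1}\le|t|\le1$ and let $\|y\|\le\Lambda^{-3}$. Write $o_y=o(R+|\eta|^2)$ and $\varphi(y)=o_y^\top x$.

\emph{Step 1: upper bounds.} Every antisymmetric $e$ vanishes at $z=1$, so $|e|\le N^{3/2}\|e\|\,|1-z|$. Hence $|\eta|\ge|1-z|/(2\Lambda)$, and $|e|\le\Lambda^3|\eta|$ if $\|e\|=1$. The derivatives of $\log(R+|\eta|^2)$ in $y$ of orders one to three are therefore bounded by $\Lambda^C$, uniformly in $\lambda$. By \eqref{eq:outer}, H\"older's inequality and $|o_y|\le\Lambda$, the same derivatives of $o_y$ have $L^2$ norm at most $\Lambda^C$. They vanish at $z=1$, since $o_y(1)$ does not depend on $y$. Thus
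\begin{equation}\label{eq:upper}
\|D^k\varphi(y)\|\le\Lambda^C\|x\|_*,\qquad k=1,2,3 .
\end{equation}

\emph{Step 2: a lower bound.} The derivative $\Xi$ of $o_y$ in the direction $e$ satisfies
\begin{equation}\label{eq:Xi}
\re(\bar o_y\Xi)=\re(\bar\eta e),\qquad \Xi(1)=0 .
\end{equation}
These conditions determine the real polynomial $\Xi$. Indeed, the only possible zero of $o_y$ in the closed disc is a simple one at $1$. The difference of two solutions, divided by $o_y$, is therefore analytic on the closed disc. It is imaginary on the circle and real at $0$, so it vanishes.

Let $a_y$ be the antisymmetric part of $o_y$. Then $\re(\bar\eta a_y)=\re(\bar\eta o_y)$, so for $e=a_y$ the solution of \eqref{eq:Xi} is $\Xi=\eta$. Suppose next that the first and last coordinates of $y$ vanish. Then $o_y$ and $\eta/z$ lie in $\R^{N-2}$, where $\eta/z$ is antisymmetric. If $a_y'$ is the antisymmetric part of $o_y$ in $\R^{N-2}$, then $e=za'_y$ gives $\Xi=\eta/z$ in the same way. We have obtained
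$$
D\varphi(y)[a_y]=\eta^\top x,\qquad D\varphi(y)[za_y']=(\eta/z)^\top x ,
$$
the second identity on the subspace just described. We differentiate both at $y=0$ and use the bounds for $o_y$ from Step~1. This shows that the differences $x_k-x_{N+1-k}$, $k\le N$, and $x_k-x_{N-1-k}$, $k\le N-2$, are bounded by $\Lambda^C(\|D\varphi(0)\|+\|D^2\varphi(0)\|)$. They control every $x_{k+2}-x_k$ as well as $x_{N/2+1}-x_{N/2}$, so $\|x\|_*$ obeys a bound of the same form. By \eqref{eq:upper} there are a constant $C_1\ge3$, a unit vector $e$ and $k\in\{1,2\}$ such that
\begin{equation}\label{eq:lower}
|\partial_e^k\varphi|\ge\Lambda^{-C_1}\|x\|_*\quad\text{on }\mathcal B=\{\|y\|\le\Lambda^{-C_1}\}.
\end{equation}

\emph{Step 3: averaging.} Let $t\sim N(0,1/\Lambda)$, and let $y$ be an independent standard Gaussian antisymmetric vector multiplied by $\Lambda^{-C_1-1}$. The event $\{\Lambda^{-1}\le|t|\le1,\ y\in\mathcal B\}$ fails with probability $O(\Lambda^{-1/2})$. On this event we integrate $e^{i\varphi}$ along the chords of $\mathcal B$ parallel to $e$. The Gaussian weight has supremum and variation at most $\Lambda^C$. For $k=1$ we integrate by parts, using \eqref{eq:upper} and \eqref{eq:lower}. For $k=2$ we use van der Corput's lemma \cite[Section~VIII.1]{SteinHA}. In both cases
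$$
|\Gamma_R(x)|\le\Lambda^{C_2}\|x\|_*^{-1/2}+C\Lambda^{-1/2},\qquad\|x\|_*\ge1 .
$$
The same holds for $R_1$, which settles the case $\|x\|_*\ge\Lambda^{2C_2+1}$.

For the remaining $x$, Bernstein's inequality gives $|R-R_1|\le CN^2\Lambda^{-C_0}|1-z|^2$. On the above event the ratio of $R_1+|\eta|^2$ to $R+|\eta|^2$ is therefore within $\Lambda^{C-C_0}$ of $1$. By \eqref{eq:outer}, the two factors differ by a vector of norm at most $\Lambda^{C-C_0}$, and this vector is orthogonal to $\one$. The two phases thus differ by at most $\Lambda^{C-C_0+2C_2+1}$, which is less than $\Lambda^{-1}$ if $C_0$ is large.
\end{proof}

For a function $g(w)=\int\cos(\xi^\top w)\,\mathsf m(d\xi)$, with $\mathsf m$ an even signed measure, let
$$
\nF g=\int(1+\|\xi\|)\,|\mathsf m|(d\xi).
$$
This norm is submultiplicative.

\begin{proposition}\label{prop:exactify}
Let $C_*=6C_0+5$ and $L\ge\max(N,C_0)$. Consider at most $L$ symmetric vectors $u_i$ and as many even trigonometric polynomials $R_i$ with values in $[0,L]$. Assume that all $u_i\bar u_j$ and $R_i$ have degree at most $N-3$, and that the functions $u_i\bar u_j-\delta_{ij}R_i$ vanish at $\lambda=0$ and are bounded by $L^{-C_*}$. Let $W_i^\circ\sim N(0,[R_i])$ be independent. Then for every $g$ with $\nF g\le L$ there is a function $g^\sharp$ on $\R^N$, not depending on the law of $X$, such that
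$$
\E g^\sharp(X)=\E\Theta(X)\,\E g(W^\circ),\qquad \sup_x\bigl|g^\sharp(x)-\Theta(x)\,g\bigl((u_i^\top x)_i\bigr)\bigr|\le3/L .
$$
Here $\Theta:\R^N\to(0,1]$ is invariant under translation by multiples of $\one$, and $1-\Theta(x)\le2L^{-6}\|x\|_*^2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:noise} with $\Lambda=L^6$, and put $\Theta(x)=\E\cos(\eta^\top x)=\exp(-\frac12\E(\eta^\top x)^2)$. With $R_\xi=\sum_i\xi_i^2R_i$ and $\tilde R_\xi=|\sum_i\xi_iu_i|^2$ define
$$
g^\sharp(x)=\Theta(x)\,g\bigl((u_i^\top x)_i\bigr)+\int\bigl(\Gamma_{R_\xi}(x)-\Gamma_{\tilde R_\xi}(x)\bigr)\mathsf m(d\xi).
$$
By \eqref{eq:cos}, $\E\Gamma_R(X)=e^{-[R]/2}\,\E\Theta(X)$. Since $\Theta$ depends only on the antisymmetric part of $x$, the first term has mean $\E\Theta(X)\int e^{-[\tilde R_\xi]/2}\mathsf m(d\xi)$. This proves the identity. For $\|\xi\|\le L^2$ we have $R_\xi\le L^5$ and $\|R_\xi-\tilde R_\xi\|_\infty\le L^{5-C_*}=\Lambda^{-C_0}$. By the lemma these $\xi$ contribute at most $C_0L^{-2}$ to the integral. The other $\xi$ have $|\mathsf m|$-measure at most $1/L$ and contribute at most $2/L$.
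\end{proof}

\section{Polynomials in unknown variances}\label{sec:poly}

For an even function $g$ on $\R$ let $Tg(w)=w\int_0^wg$. If $g$ is bounded and $W$ is centred Gaussian, integration by parts gives
\begin{equation}\label{eq:T}
\E\,Tg(W)=\Var(W)\,\E g(W).
\end{equation}
We apply this to arrays $W=(W_{e,i})$ with $d_0$ groups $e$ of $M$ entries each. Put $s_e=\sum_iW_{e,i}^2$. Constants in this section depend only on $d_0$.

\begin{lemma}\label{lem:poly}
Let $\ell\ge2$, let $d\ge1$ be an integer, let $\epsilon>0$ be small enough, and let $M\ge\ell^4d^6\epsilon^{-4}$. For polynomials $P$ in $d_0$ variables write $\|P\|=\max_{[0,\ell^2]^{d_0}}|P|$. There are a function $\chi_0(W)\in[0,1]$ and a linear map $\cT$ from polynomials of degree at most $d$ to even functions of $W$ such that:
\begin{enumerate}
\item[(a)] if the $W_{e,i}$ are independent centred Gaussian variables, then $\E\,\cT P(W)=P(\E s)\,\E\,\cT1(W)$;
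\item[(b)] $|\cT P(W)-\chi_0(W)P(s)|\le C\epsilon\|P\|$ for all $W$;
\item[(c)] $\nF{\cT P}\le e^{CM^2}\|P\|$;
\item[(d)] with $t_0=\ell/\sqrt M$, $\chi_0=1$ if $\max|W_{e,i}|\le t_0/2$, and $\chi_0=0$ if $\max|W_{e,i}|>t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Nikolskii's inequality, a polynomial $p$ of degree at most $2d$ is bounded on $[-a,a]$ by $Cd^2a^{-1}\int_{-a}^a|p|$. For $a=C'd^2/\epsilon$ this gives $|\int_{-1}^1p|\le\epsilon\int_{1<|w|<a}|p|$. The Hahn--Banach theorem and symmetrization now provide an even function $g$, orthogonal to all these polynomials, with
$$
g=1\text{ on }[-1,1],\qquad|g|\le\epsilon\text{ elsewhere},\qquad g=0\text{ outside }[-a,a].
$$
Put $g_t=g(\cdot/t)$. Then $|T^kg_t(w)|\le w^{2k}$ for all $k$. For $k\le d$ the function $T^kg_t$ vanishes outside $[-at,at]$, because each application of $T$ uses up one vanishing even moment.

Choose thresholds $t_{e,i}\in[t_0/2,t_0]$. Let $\mathsf T_e$ be the sum over $i$ of the operators $T$ acting on $W_{e,i}$. These operators commute, and we set
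$$
\cT_tP=P(\mathsf T_1,\dots,\mathsf T_{d_0})\prod_{e,i}g_{t_{e,i}}(W_{e,i}).
$$
By \eqref{eq:T}, $\cT_t$ satisfies (a). Call an entry inner if $|W_{e,i}|\le t_{e,i}$, and let $\chi_t$ be the indicator that all entries are inner. We prove (b) for $\cT_t$ and $\chi_t$.

If some $|W_{e,i}|$ exceeds $at_{e,i}$, both terms vanish. Otherwise let $s'\in[0,\ell^2]^{d_0}$ be the sums of squares of the inner entries. Expanding $P$ at $s'$ gives $\cT_tP(W)=\sum_\alpha\partial^\alpha P(s')F_\alpha$, where $F_\alpha$ is the coefficient of $\zeta^\alpha$ in
$$
F(\zeta)=e^{-\zeta^\top s'}\prod_{e,i}\sum_{k\ge0}\frac{\zeta_e^k}{k!}T^kg_{t_{e,i}}(W_{e,i}).
$$
Let $|\zeta_e|\le d^2$ for all $e$, so that $|\zeta_e|W_{e,i}^2\le C\epsilon^2$. An inner entry $w$ contributes the factor
$$
\cosh(\sqrt{2\zeta_e}\,w)=\exp\{\zeta_ew^2+O(d^4t_0^4)\}.
$$
Together with $e^{-\zeta^\top s'}$, the inner entries give $\exp O(d^4\ell^4/M)=1+O(\epsilon)$. Every other entry contributes a factor of modulus at most $2\epsilon$. Hence $|F-\chi_t|\le C\epsilon$, and by Cauchy's estimates the coefficients of $F-\chi_t$ are at most $C\epsilon d^{-2|\alpha|}$. Markov's inequality gives $|\partial^\alpha P(s')|\le(d^2/2)^{|\alpha|}\|P\|$. Summing over $\alpha$ proves (b).

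Define $\cT$ and $\chi_0$ by averaging over independent thresholds, where $t_{e,i}/t_0$ has a fixed smooth density supported in $(\frac12,1)$. Then (a), (b) and (d) hold. The average $\bar g$ of $g_t$ is supported in $[-1,1]$ and has $C^3$ norm at most $Ct_0^{-3}$. As $T$ is bounded on $C^3[-1,1]$, we get $\nF{T^k\bar g}\le C^{k+1}M^2$ for $k\le d$. Each monomial of $P$ produces at most $M^d$ products of $d_0M$ such functions. By Markov's inequality, the absolute values of the coefficients of $P$ sum to at most $e^{Cd^2}\|P\|$. This proves (c).
\end{proof}

\section{Nearly independent filters and an exact relation}\label{sec:design}

Fix a compact convex set $\cK\subset\Psi_m^\circ$ and a profile $\omega$. From now on constants may depend on $m$, $\cK$ and $\omega$, and $N$ is even and large. Estimates involving $H$ are uniform on compact subsets of $(0,1)$. Put
$$
\ell=\log N,\qquad M=\lceil\ell^{24m+74}\rceil,\qquad\nu=4(24m+74),
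$$
and let $\mathcal P$ consist of the first $\nu$ odd primes. With $J=\lfloor c_0\ell\rfloor$ let $K=2^J$ and $q=\prod_{p\in\mathcal P}p^J$, and let $q_1$ be the least power of $2$ with $q_1\ge qK^8$. Our dilation factors are
$$
b_j=q_1^{4m-j}q^j\quad(0\le j\le4m),\qquad b_*=q_1^{4m}q^{4m+1},
$$
where $c_0>0$ is so small that $b_*\le N^{1/10}$. Let $n$ be the largest even integer with $nb_0\le N-2$, and let
$$
\cI=\{2^i:0\le i<2m\}\cup\{2^ip:0\le i<m,\ p\in\mathcal P\}.
$$
We call a function \emph{negligible} if it is bounded by $\exp(-c\ell M^4)$ for some $c>0$. This property is not affected by factors $N^C$.

\subsection{The filters}
All dilates of a low-pass filter overlap at frequency zero. We remove this overlap by Richardson extrapolation. Let $\cN$ be the set of integers in $[1,K]$ whose prime factors lie in $\mathcal P$. These integers divide $q$, and $|\cN|\ge c\ell^\nu$, so $K^{-|\cN|}$ is negligible. Put
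$$
l_k=\prod_{k'\in\cN\setminus\{k\}}\bigl(1-k^2/k'^2\bigr)^{-1},\qquad D(H)=\sum_{k\in\cN}l_kk^{2H}.
$$

\begin{lemma}\label{lem:rich}
We have $\sum_kl_kk^{2i}=0$ for $1\le i<|\cN|$, and $\sum_k|l_k|k^3\le C$. Moreover $l_1\ge1$, $l_3\le-1/8$, $D>0$ on $(0,1)$, and $D(H)\asymp1$.
\end{lemma}

\begin{proof}
The $l_k$ are the Lagrange weights at $0$ for the nodes $k^2$, which gives the first claim. The bounds for $l_1$ and $l_3$ are immediate.

To bound $l_k$ for large $k$, note that $\cN$ has $O((\log2y)^{\nu-1})$ elements in $[y,2y]$. The factors $|1-k^2/k'^2|$ with $k'\le k/2$ exceed $1$, and at least $c(\log k)^\nu$ of them, those with $k'\le\sqrt k$, are at least $k-1$. Each factor with $k/2<k'<2k$ is at least $1/(2k)$. The product over $k'\ge2k$ is at least $\exp(-C(\log k)^{\nu-1})$. Thus $|l_k|\le C\exp(-c(\log k)^{\nu+1})$.

Finally, $\sum_kl_k(1+x/k^2)^{-1}$ is the partial fraction expansion of $\prod_k(1+x/k^2)^{-1}$. Hence
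$$
D(H)=\frac{\sin\pi H}\pi\int_0^\infty x^{H-1}\prod_{k\in\cN}(1+x/k^2)^{-1}dx,
$$
and the product lies between $e^{-2x}$ and $(1+x)^{-1}$.
\end{proof}

\begin{proposition}\label{prop:design}
There is a family of sine polynomials of degree less than $N/2$, consisting of one \emph{drift filter}, a group of $M$ \emph{coarse filters} for each $j\in\{1,\dots,4m\}$, and a group of $M$ \emph{fine filters} for each $k\in\cI$. To each filter $S$ belongs an even trigonometric polynomial $Q_S\ge0$ of degree at most $N-2$, equal to $S^2$ unless $S$ is coarse. They have the following properties.
\begin{enumerate}
\item[(a)] The products of two different filters and the differences $S^2-Q_S$ are negligible and vanish to fourth order at $0$. Coarse and fine filters satisfy $S'(0)=0$. The fine filters do not depend on $\omega$.
\item[(b)] Let $\sigma_0$ be $\langle Q_S\rangle$ for the drift filter. Let $\sigma_j$ and $\tau_k$ be the sums of $\langle Q_S\rangle$ over the coarse group $j$ and the fine group $k$. There are positive functions $\mu,\mu_0,\dots,\mu_4$ on $(0,1)$ with $D\mu_0=\mu_1+\mu_2-\mu_3-\mu_4$ such that, for all $\psi\in\Psi_m$,
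$$
\sigma_j=\sum_rw_rb_j^{2H_r}\mu_{\lceil j/m\rceil}(H_r)\quad(0\le j\le4m),\qquad\tau_k=\sum_rw_rk^{2H_r}\mu(H_r).
$$
\item[(c)] We have $\mu\asymp1$, $\mu'=O(1)$, $\mu_a\asymp n^{2H}$ and $\mu_a'=O(\ell n^{2H})$. For $\psi\in\cK$, each coarse or fine filter contributes at most a fraction $C/M$ to the sum over its group.
\item[(d)] For the drift filter, $W(S)$ is a positive multiple of an unbiased estimator $\tilde\theta$ of $\theta$, and $\Var\tilde\theta\sim\bar V_N\,e_\omega(H_m)/\kappa(H_m)$ uniformly on $\cK$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the drift filter.} Let
$$
S_0(\lambda)=2\sin(\pi\lambda)\sum_{k\in\Z+1/2}\omega(k/n)e^{2\pi ik\lambda},
$$
a sine polynomial of degree at most $n/2$. By Poisson summation,
\begin{equation}\label{eq:S0}
|S_0(\lambda)|\le Cn\dT\lambda\exp\bigl(-c\sqrt{n\dT\lambda}\bigr),\qquad S_0(\xi/n)\to2\pi\xi\hat\omega(\xi).
\end{equation}
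By dominated convergence, $\mu_0:=\cM S_0^2\sim e_\omega(H)n^{2H}$. The drift filter is $S_0(b_0\lambda)$. Its statistic has mean $\theta hb_0\sum_k\omega(k/n)$, and $b_0\sum_k\omega(k/n)\sim N$. This gives (d).

\emph{Step 2: the coarse filters.} Put
$$
F_\pm(\lambda)=K^{-5}+\sum_{k:\,\pm l_k>0}|l_k|S_0(k\lambda)^2,\qquad F=F_+-F_-=\sum_kl_kS_0(k\lambda)^2,
$$
so that $\cM F=D\mu_0$. If $\dT{q\lambda}\ge qK/n$, then $\dT{k\lambda}\ge K/n$ for all $k\in\cN$, and $F$ is negligible by \eqref{eq:S0}. The coefficient of $\lambda^{2i}$ in the Taylor series of $S_0^2$ is at most $C(2\pi n)^{2i}$ in modulus. Hence, by Lemma~\ref{lem:rich}, for $\dT\lambda\le2K^{-2}/n$ we have $|F|\le C\sum_{i\ge|\cN|}(4\pi/K)^{2i}$, which is negligible too. Let
$$
\mathcal A=\{\lambda:\dT{q\lambda}\le\delta_0,\ \dT\lambda\ge K^{-2}/n\},\qquad\delta_0=2qK/n .
$$
As $q$ is odd, $\mathcal A$ contains neither $0$ nor $1/2$. So there is an odd periodic function $\Omega$, regular at scale $K^{-2}/n$ and supported in $\mathcal A$, with $|\Omega|\le1$, and with $\Omega^2=1$ outside the two regions just considered. Then $(1-\Omega^2)F$ is negligible.

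Choose even periodic functions $\rho_1,\dots,\rho_{2M}$, regular at scale $1/M$, with $\sum_i\rho_i^2=1$, $\int_0^1\rho_i^2\asymp1/M$, and $\rho_i\rho_{i'}=0$ for $|i-i'|\ge2$. Consider the odd functions
\begin{equation}\label{eq:coarse}
\Omega(\lambda)\sqrt{F_\pm(\lambda)}\,\rho_i(nK^7\lambda).
\end{equation}
The sign and the parity of $i$ divide them into four families of $M$ functions. We give the numbers $a=1,2$ to the plus sign and $a=3,4$ to the minus sign. Within a family all pairwise products vanish. The sum of all squares, taken with these signs, is $\Omega^2F$.

The functions $F_\pm$ have degree at most $nK$ and lie between $K^{-5}$ and $C$. By Bernstein's inequality they vary by at most a factor $2$ on intervals of length $1/(nK^7)$, and $\sqrt{F_\pm}$ is analytic and bounded in a strip of width $c/(nK^6)$. Averaging over the periods of $\rho_i(nK^7\lambda)$, we see that $\cM$ of the square of \eqref{eq:coarse} is at most
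$$
\frac CM\int_{K^{-2}/(2n)}^\infty F_\pm\lambda^{-2H-1}d\lambda\le\frac CM\Bigl(K^{4H-5}+\sum_k|l_k|k^{2H}\Bigr)n^{2H}\le\frac CMn^{2H}.
$$
It is also at least $cn^{2H}/M$, by \eqref{eq:S0} and the term $k=1$ or $k=3$ on the range $\lambda\asymp1/n$.

The functions \eqref{eq:coarse} are regular at scale $1/(nK^7M)$. We truncate their Fourier series at degree $nK^8/2$ and subtract a multiple of $\sin2\pi\lambda$ so that the derivative at $0$ vanishes. The functions and their derivatives change by negligible amounts. Call the results $S_{a,i}$, $1\le i\le M$.

The difference $E$ between $F$ and the signed sum of the $S_{a,i}^2$ is negligible, has degree at most $nK^8$, and vanishes to fourth order at $0$. By Bernstein's inequality, $|E|\le\epsilon_1\sin^4\pi\lambda$ with a negligible constant $\epsilon_1$. Put
$$
Q_{1,1}=S_{1,1}^2+E+\epsilon_1\sin^4\pi\lambda,\qquad Q_{3,1}=S_{3,1}^2+\epsilon_1\sin^4\pi\lambda,
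$$
and $Q_{a,i}=S_{a,i}^2$ otherwise. The signed sum of the $Q_{a,i}$ is exactly $F$. So the functions $\mu_a=\sum_i\cM Q_{a,i}$ satisfy the identity in (b). The coarse group $j$ consists of $S_{a,i}(b_j\lambda)$, $1\le i\le M$, where $a=\lceil j/m\rceil$, with the polynomials $Q_{a,i}(b_j\lambda)$. The degrees are admissible because $b_jK^8\le b_0$.

\emph{Step 3: the fine filters.} Let $\Omega_0\ne0$ be a fixed odd periodic function, regular at scale $1$, supported very close to $\pm\lambda_0$ for an irrational $\lambda_0$. Then the functions $\Omega_0(k\lambda)$, $k\in\cI$, have disjoint supports, since $(k\pm k')\lambda_0\notin\Z$ for $k\ne k'$. Take even periodic functions $\tilde\rho_1,\dots,\tilde\rho_M$, regular at scale $1/M$, with disjoint supports in $\{\dT\lambda\ge1/4\}$ and $\int_0^1\tilde\rho_i^2\asymp1/M$. Truncate $\Omega_0(\lambda)\tilde\rho_i(b_*\lambda)$ at degree $\sqrt N$ and correct the derivative at $0$ as before. This gives polynomials $\tilde S_i$ with $\cM\tilde S_i^2\asymp1/M$. The fine group $k$ consists of the $\tilde S_i(k\lambda)$, and $\mu=\sum_i\cM\tilde S_i^2$.

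Since $\Omega_0$ vanishes near $0$, we have $\mu'=O(1)$. For $\mu_a'$, note that $\mu_a=\cM Q$ with $0\le Q\le N^C\min(1,\lambda^2)$. The range $|\log\lambda|>C'\ell$ therefore contributes $O(1)$ to $\mu_a'$, and the rest contributes $O(\ell\mu_a)$. This completes (b) and (c).

\emph{Step 4: different groups.} A filter of the coarse group $j$ is negligible unless $b_j\lambda\in\mathcal A$. The drift filter is negligible unless $\dT{qb_0\lambda}\le\delta_0$. Suppose that $0\le i<j$, $\dT{qb_i\lambda}\le\delta_0$ and $b_j\lambda\in\mathcal A$. Put $k=j-i$ and $u=q^{1-k}b_j\lambda$. Then $\dT{q_1^ku}\le\delta_0$ and $\dT{q^ku}\le\delta_0$. Because $2\delta_0q_1^k<1$, the fractions with denominators $q_1^k$ and $q^k$ nearest to $u$ coincide. As $q$ and $q_1$ are coprime, they are integers, so $\dT u\le\delta_0q_1^{-k}$. It follows that
$$
\dT{b_j\lambda}\le2K(q/q_1)^k/n<K^{-2}/n,
$$
a contradiction. Finally, $\dT{qb_j\lambda}\le\delta_0$ implies $\dT{kb_*\lambda}\le kb_*\delta_0<1/4$ for $k\in\cI$, and there all fine filters are negligible. This proves (a).
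\end{proof}

\subsection{The relation}
The fine variances $\tau=(\tau_k)_{k\in\cI}$ determine coefficients that express $\sigma_0$ through the coarse variances.

\begin{lemma}\label{lem:relation}
On $\cK$ we have $\|\tau(\psi)-\tau(\psi')\|\asymp\|\psi-\psi'\|$. There are real polynomials $P_0,\dots,P_{4m}$ of degree $O(\ell)$ such that
\begin{equation}\label{eq:relation}
P_0(\tau)\sigma_0=\sum_{j=1}^{4m}P_j(\tau)\sigma_j\qquad\text{for all }\psi\in\Psi_m .
\end{equation}
If $\psi^*\in\cK$ and $\tau$ is a complex vector with $\|\tau-\tau(\psi^*)\|\le1/\ell$, then
\begin{equation}\label{eq:cond}
e^{-C\ell}\le|P_0(\tau)|\le e^{C\ell},\qquad\Bigl|\frac{P_j(\tau)}{P_0(\tau)}\Bigr|\le C\,\frac{\sigma_0(\psi^*)}{\sigma_j(\psi^*)} .
\end{equation}
\end{lemma}

\begin{proof}
Introduce variables $y_r$ and $x_{p,r}$ for $r\le m$ and $p\in\mathcal P\cup\{2\}$. Extend $x_{k,r}$ completely multiplicatively in $k$, and put $\tau_k=\sum_ry_rx_{k,r}$. The model corresponds to $y_r=w_r\mu(H_r)$ and $x_{k,r}=k^{2H_r}$.

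We invert this map by Prony's method. The Hankel matrix $(\tau_{2^{i+j}})_{0\le i,j<m}$ has determinant
$$
\Delta=\prod_ry_r\prod_{r<r'}(x_{2,r}-x_{2,r'})^2 .
$$
Suppose that $\Delta\ne0$, and let $\pi_p$ be the polynomial of degree less than $m$ with $\pi_p(x_{2,r})=x_{p,r}$. The coefficients of $\pi_p$ and the lower coefficients of $\prod_r(\xi-x_{2,r})$ solve linear systems with this Hankel matrix. The right sides are $(\tau_{2^ip})_i$ and $(-\tau_{2^{i+m}})_i$. So these coefficients are polynomials in $\tau$ divided by $\Delta$. The $y_r$ then solve a Vandermonde system. For $\psi\in\cK$ the points $(y,x)$ stay in a fixed compact set on which $\Delta\neq0$ and $x_{2,1}<\dots<x_{2,m}$. Hence the map has a holomorphic inverse on a fixed complex neighbourhood of the image of this set. Together with $\mu\asymp1$ and $\mu'=O(1)$, this proves the first claim.

Put $D_r=\sum_kl_kx_{k,r}$. For each $a\in\{1,2,3,4\}$ consider the $m\times m$ system
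\begin{equation}\label{eq:system}
\sum_{j:\,\lceil j/m\rceil=a}\gamma_j\,x_{b_j,r}D_r=x_{b_0,r},\qquad1\le r\le m .
\end{equation}
With $\zeta_r=x_{q,r}/x_{q_1,r}$ it reads $\sum_j\gamma_j\zeta_r^j=1/D_r$, so it is nonsingular for $\psi\in\Psi_m^\circ$. Proposition~\ref{prop:design}(b) then gives
$$
\sum_{j\le2m}\gamma_j\sigma_j-\sum_{j>2m}\gamma_j\sigma_j=\sum_rw_rb_0^{2H_r}\,\frac{\mu_1+\mu_2-\mu_3-\mu_4}{D}(H_r)=\sigma_0 .
$$

Substitute $x_{p,r}=\pi_p(x_{2,r})$ in \eqref{eq:system}. The determinants in Cramer's rule become polynomials of degree $O(\ell)$ in the $x_{2,r}$ and the coefficients of the $\pi_p$, and they are alternating in the $x_{2,r}$. We divide them by the Vandermonde determinant of the $x_{2,r}$, which makes them symmetric. After multiplication by a common power $\Delta^{O(\ell)}$ they are polynomials in $\tau$ of degree $O(\ell)$. Let $P_0$ be the product of the four denominators, and let $P_j=\pm\gamma_jP_0$ with the signs above. Then \eqref{eq:relation} holds on $\Psi_m^\circ$. By symmetry and continuity it holds on $\Psi_m$.

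Now let $\|\tau-\tau(\psi^*)\|\le1/\ell$. Then $x_{k,r}=k^{2H_r^*}\exp O(\ell^{-1}\log k)$. By Lemma~\ref{lem:rich}, $D_r=D(H^*_r)+O(1/\ell)$, so $|D_r|\asymp1$. Also $|\zeta_r|\asymp(q/q_1)^{2H_r^*}$, and hence $|\zeta_{r+1}|\le|\zeta_r|/2$. Let $j_0$ be the first index in \eqref{eq:system}. The determinant of that system is
$$
\prod_rD_rx_{b_0,r}\zeta_r^{j_0}\prod_{r<r'}(\zeta_{r'}-\zeta_r),
$$
whose modulus lies between $N^{-C}$ and $N^C$. As $|\Delta|\asymp1$, the first bound in \eqref{eq:cond} follows. By Lagrange interpolation,
$$
\sum_j\gamma_j\zeta^j=\sum_r\frac1{D_r}\Bigl(\frac\zeta{\zeta_r}\Bigr)^{j_0}\prod_{r'\ne r}\frac{\zeta-\zeta_{r'}}{\zeta_r-\zeta_{r'}} .
$$
On $|\zeta|=|\zeta_m|$ we have $|\zeta/\zeta_r|\le1$, and every factor of the product has modulus at most $4$. Cauchy's estimates give
$$
|\gamma_j|\le C|\zeta_m|^{-j}\asymp(b_0/b_j)^{2H_m^*}\asymp\sigma_0(\psi^*)/\sigma_j(\psi^*),
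$$
which is the second bound.
\end{proof}

\section{Exact inference for the drift}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\beta\in(0,1)$. There are tests $\phi_N$, depending only on $m$, $\beta$ and $N$, whose randomized confidence sets $\cC_N$ have the following properties.
\begin{enumerate}
\item[(a)] $\Prob_{\theta,\psi}(\theta\in\cC_N)=1-\beta$ for every $N$, every $\theta\in\R$ and every $\psi\in\Psi_m$.
\item[(b)] For every $\theta\in\R$, every $\psi\in\Psi_m^\circ$ and every $\varepsilon\in(0,1)$,
$$
\Prob_{\theta,\psi}\bigl(I_N(1-\varepsilon)\subset\cC_N\subset I_N(1+\varepsilon)\bigr)\to1\qquad(N\to\infty).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
If $N$ is odd we discard the last observation. In Steps 1--3 we fix a compact convex set $\cK\subset\Psi_m^\circ$ and $\delta\in(0,\frac1{10})$; constants may also depend on $\delta$ and $\beta$. By Lemma~\ref{lem:oracle}(b) we can divide the range of $H_m$ on $\cK$ into finitely many intervals, each with a profile satisfying $|e_\omega/\kappa-1|\le\delta$ on it.

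Choose a smooth even $\phi_0:\R\to[0,1]$ with mean $\beta$ under $N(0,1)$, equal to $0$ for $|y|\le(1-\delta)z_\beta$ and to $1$ for $|y|\ge(1+\delta)z_\beta$. The odd function
$$
u(y)=e^{y^2/2}\int_y^\infty(\phi_0(t)-\beta)e^{-t^2/2}dt
$$
solves Stein's equation $yu-u'=\phi_0-\beta$ \cite{Stein}. So $g_0=u'$ satisfies
\begin{equation}\label{eq:stein}
Tg_0-g_0=\phi_0-\beta .
\end{equation}
For large $y$, $u$ is a multiple of Mills' ratio. Hence $g_0$ and all its derivatives are integrable, and $\nF{g_0}$ and $\nF{Tg_0}$ are finite.

Take a partition of unity $(\chi_\iota)$ of $\R^{\cI}$ by lattice translates of one nonnegative function, regular at scale $\ell^{-3}$, with mesh and supports of size comparable to $\ell^{-3}$. Keep the indices $\iota$ whose support comes within $\ell^{-3}$ of $\tau(\cK)$. By Lemma~\ref{lem:relation} there are $O(\ell^{6m})$ of them. For each, pick $\psi_\iota\in\cK$ with $\tau(\psi_\iota)$ within $\ell^{-3}$ of the support. Use the filters of Proposition~\ref{prop:design} for the profile that belongs to the largest index of $\psi_\iota$. The fine filters are the same for all $\iota$.

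\emph{Step 1: a statistic with mean zero for each $\iota$.} Divide the drift filter by $\sigma_0(\psi_\iota)^{1/2}$ and the coarse group $j$ by $\sigma_j(\psi_\iota)^{1/2}$, and rescale the $Q_S$ accordingly. Let $Y_\iota$ be the statistic of the rescaled drift filter, and let $W$ be the array of the other statistics. It has $d_0=|\cI|+4m$ groups. We write points of $\R^{d_0}$ as $s=(\tau,\varsigma)$, and put
$$
P_*(s)=\sum_{j=1}^{4m}P_j(\tau)\,\varsigma_j\,\frac{\sigma_j(\psi_\iota)}{\sigma_0(\psi_\iota)},\qquad\chi(s)=\chi_\iota(\tau)\prod_{j=1}^{4m}\chi^\flat\bigl(\ell(\varsigma_j-1)\bigr).
$$
Here $\chi^\flat$ is a fixed regular cut-off with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. By \eqref{eq:relation}, $P_*/P_0=1$ at $(\tau(\psi_\iota),\one)$. By \eqref{eq:cond} and Cauchy's estimates,
\begin{equation}\label{eq:ratio}
P_*/P_0=1+O(1/\ell)\quad\text{on the support of }\chi .
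\end{equation}

Let $d=\lfloor\ell^{11}\rfloor$ and $\epsilon=\ell^{-6m-1}$, so that $M\ge\ell^4d^6\epsilon^{-4}$. The function $\chi/P_0$ is regular at scale $\ell^{-3}$ with size $e^{C\ell}$. Restricting its Fourier integral to $\|\xi\|\le\ell^8$ causes an error $O(\exp(-c\ell^{5/2}))$. On $[0,\ell^2]^{d_0}$ we then have $|\xi^\top s|\le C\ell^{10}$, and we replace $e^{i\xi^\top s}$ by its Taylor polynomial of degree $\lfloor d/2\rfloor$. This gives a real polynomial $G$ of degree at most $d/2$ that is within $e^{-2\ell^2}$ of $\chi/P_0$ on this cube.

The polynomials $P_j$ have degree $O(\ell)$ and are at most $e^{C\ell}$ on a complex ball of radius $1/\ell$. Hence $P_0$ and $P_*$ are at most $e^{C\ell\log\ell}\le e^{\ell^2}$ on the cube. Therefore $P_0G$ and $P_*G$ have degree at most $d$ and are within $e^{-\ell^2}$ of $\chi$ and $\chi P_*/P_0$ there. With $\cT$ from Lemma~\ref{lem:poly}, define
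$$
g_\iota(y,W)=Tg_0(y)\,\cT(P_0G)(W)-g_0(y)\,\cT(P_*G)(W).
$$
By Lemma~\ref{lem:poly}(b) and (d), \eqref{eq:stein} and \eqref{eq:ratio}, uniformly in $(y,W)$,
\begin{equation}\label{eq:giota}
g_\iota(y,W)=\chi_0(W)\chi(s)\bigl\{\phi_0(y)-\beta+O(1/\ell)\bigr\}+O(\epsilon),
\end{equation}
where $s$ is the vector of sums of squares of $W$.

Let $\psi\in\Psi_m$ be arbitrary. Let $(Y^\circ,W^\circ)$ have independent centred Gaussian coordinates whose variances are the rescaled $\langle Q_S\rangle$, and let $\bar s=\E s(W^\circ)$. By \eqref{eq:T}, Lemma~\ref{lem:poly}(a) and \eqref{eq:relation},
$$
\E g_\iota(Y^\circ,W^\circ)=\bigl\{P_0(\bar s)\Var Y^\circ-P_*(\bar s)\bigr\}\,G(\bar s)\,\E g_0(Y^\circ)\,\E\,\cT1(W^\circ)=0 .
$$
We apply Proposition~\ref{prop:exactify} with $L=e^{M^3}$, the vectors $u_S$ and the polynomials $Q_S/|1-z|^2$. Lemma~\ref{lem:poly}(c) gives $\nF{g_\iota}\le L$. The other hypotheses follow from Proposition~\ref{prop:design}(a), because division by $|1-z|^2$ costs a factor $O(N^2)$ by Bernstein's inequality. We obtain $g_\iota^\sharp$ with
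$$
\E_{0,\psi}\,g^\sharp_\iota(X)=0\qquad\text{for every }\psi\in\Psi_m .
$$

\emph{Step 2: the test.} Let $p_\iota(x)=\Theta(x)\chi_0(W)\chi(s)$, with the quantities belonging to $\iota$ evaluated at $x$. These weights are nonnegative and invariant under $x\mapsto x+c\one$. Their sum is at most $1$, because the fine statistics are common to all $\iota$. Summing \eqref{eq:giota} over the $O(\ell^{6m})$ indices gives, uniformly in $x\in\R^N$,
\begin{equation}\label{eq:sum}
\sum_\iota g_\iota^\sharp(x)=\sum_\iota p_\iota(x)\bigl\{\phi_0(Y_\iota(x))-\beta\bigr\}+O(1/\ell).
\end{equation}
The main term lies in $[-\beta,1-\beta]$. For large $N$ the function
$$
\phi=\beta+(1-\ell^{-1/2})\sum_\iota g_\iota^\sharp
$$
therefore takes values in $[0,1]$, and it is an exact test.

\emph{Step 3: typical samples.} Let $\psi\in\cK$. All estimates in this step are uniform in $\psi$ and $\theta$. Call $\iota$ near if the support of $\chi_\iota$ comes within $\ell^{-3}$ of $\tau(\psi)$. There are $O(1)$ near indices. By Lemma~\ref{lem:relation} they satisfy $\|\psi_\iota-\psi\|\le C\ell^{-3}$, and by Proposition~\ref{prop:design}(c) they satisfy $\sigma_j(\psi)/\sigma_j(\psi_\iota)=1+O(\ell^{-2})$.

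For near $\iota$ the entries of $W$ are centred, with variances $O(1/M)$ and negligible covariances. So $\chi_0(W)=1$ outside an event of probability $O(Me^{-c\ell^2})$. Each sum of squares has variance $O(1/M)$, so it is within $o(\ell^{-3})$ of the corresponding coordinate of $\bar s$ with probability tending to one. Also $\Theta(X)\to1$ in probability, since $\E\|X\|_*^2\le CN$. It follows that
\begin{equation}\label{eq:typical}
\sum_{\iota\text{ near}}p_\iota(X)\to1\quad\text{in probability.}
\end{equation}

By Proposition~\ref{prop:design}(d),
$$
Y_\iota(X-\vartheta h\one)=(\tilde\theta_\iota-\vartheta)\big/(\Var_{\psi_\iota}\tilde\theta_\iota)^{1/2},
$$
where the linear unbiased estimator $\tilde\theta_\iota$ depends only on the profile. For large $N$ the near indices involve at most two profiles. For these indices $\Var_{\psi_\iota}\tilde\theta_\iota$ and $\Var_\psi\tilde\theta_\iota$ lie between $(1-2\delta)\bar V_N$ and $(1+2\delta)\bar V_N$. The weights $p_\iota(X-\vartheta h\one)$ do not depend on $\vartheta$. So \eqref{eq:sum} and \eqref{eq:typical} show that, uniformly in $\vartheta$, the value $\phi(X-\vartheta h\one)$ is $o_p(1)$ where all near $\phi_0(Y_\iota)$ equal $0$, and $1-o_p(1)$ where they all equal $1$.

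We have proved the following for $N\ge N_0(\cK,\delta)$. For each $\psi\in\cK$ there are two linear unbiased estimators with variance at most $(1+2\delta)\bar V_N$ such that, with probability at least $1-\delta$, the confidence set of $\phi$ contains every point within $(1-3\delta)z_\beta\bar V_N^{1/2}$ of both, and no point farther than $(1+3\delta)z_\beta\bar V_N^{1/2}$ from both.

\emph{Step 4: conclusion.} Take $\cK_i\uparrow\Psi_m^\circ$, $\delta_i\downarrow0$ and increasing integers $N_i\ge N_0(\cK_i,\delta_i)$. For $N_i\le N<N_{i+1}$ let $\phi_N$ be the test built from $(\cK_i,\delta_i)$, and for $N<N_1$ let $\phi_N\equiv\beta$. Every $\phi_N$ is exact, which is (a).

Fix $\psi\in\Psi_m^\circ$. For large $N$ the conclusion of Step~3 holds with $\delta\to0$. If $\tilde\theta$ is one of the two estimators, the Gauss--Markov theorem and Lemma~\ref{lem:oracle}(a) give
$$
\Var(\tilde\theta-\hat\theta)=\Var\tilde\theta-V_N=o(V_N).
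$$
Since $\bar V_N\sim V_N$, this proves (b).
\end{proof}

\begin{remark}
The theorem includes the common-scale model of \cite{AM}, and for $m=1$ it covers a single fBm with any unknown $H\in(0,1)$. By (b), for each $\psi\in\Psi_m^\circ$ the power function of $\phi_N$ differs from that of the oracle two-sided test by $o(1)$, uniformly in $\theta$. Thus exact size costs no power asymptotically.
\end{remark}

\section{The number of components}\label{sec:m}

For a test $\phi$ let
$$
\bar\beta(\theta,\psi)=\tfrac12\bigl\{\E_{\theta,\psi}\phi(X)+\E_{-\theta,\psi}\phi(X)\bigr\}
$$
be its two-sided power. Write $\E_v$ for the expectation when $X$ is centred, stationary and Gaussian with $\Var(X_1+\dots+X_k)=v(k)$. Let $v_1(k)=k^2$. Adding $wv_1$ to $v$ amounts to adding an independent drift with law $N(0,w/h^2)$. By uniqueness of Laplace transforms, for the vector $v$ that belongs to $\psi$,
\begin{equation}\label{eq:equiv}
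\bar\beta(\cdot,\psi)\equiv\beta\quad\Longleftrightarrow\quad\E_{v+wv_1}\phi=\beta\ \text{ for all }w>0 .
\end{equation}
The next obstruction is of the kind studied in \cite{GH,PP}.

\begin{proposition}\label{prop:over}
Let $m\ge2$, and let $\psi\in\Psi_m$ have two equal indices. Then every exact test has $\bar\beta(\cdot,\psi)\equiv\beta$. If $\beta<1/2$, every randomized confidence set with coverage exactly $1-\beta$ on $\R\times\Psi_m$ is unbounded with probability at least $1-2\beta$ under such a $\psi$, and with positive probability under every parameter value.
\end{proposition}

\begin{proof}
The vector $v$ of $\psi$ is a sum of $m-1$ components. So $v(k)+wk^{2H}$ belongs to the model for every $H\in(0,1)$. Letting $H\uparrow1$ gives the right side of \eqref{eq:equiv}.

For a confidence set with exact coverage, the conditional probability given the data of excluding a point $\vartheta$ is, after a translation, an exact test. Its power under $\psi$ is at most $2\beta$. So each $\vartheta$ is covered with probability at least $1-2\beta$. With at least this probability infinitely many integers are covered. The last claim follows because all laws in the model are mutually absolutely continuous.
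\end{proof}

Call an exact test \emph{informative} if $\bar\beta(\theta,\psi)\ne\beta$ for some $\theta\in\R$ and $\psi\in\Psi_m$. Let $m^*(N)$ be the largest $m$ for which an informative exact test exists. Let $\Sm(x,y)$ be the number of integers in $[1,x]$ with no prime factor above $y$, and let $\pi(y)$ count the primes up to $y$. Then $\Sm(N/p,p)$ is the number of integers up to $N$ whose largest prime factor is $p$.

\begin{theorem}\label{thm:count}
Let $N\ge2$ and $C(N)=\max_p\Sm(N/p,p)$, the maximum being taken over primes.
\begin{enumerate}
\item[(a)] If $m(\pi(y)+1)<\Sm(N,y)$ for some $y$, an informative exact test exists.
\item[(b)] If $m>C(N)$, no exact test is informative.
\item[(c)] As $N\to\infty$, $m^*(N)\sim C(N)=N\exp\{-(\sqrt2+o(1))\sqrt{\log N\log\log N}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The $\Sm(N,y)$ coordinates $v(k)$ for which $k$ has no prime factor above $y$ are polynomials in the $m(\pi(y)+1)$ quantities $w_r$ and $p^{2H_r}$, $p\le y$. They are therefore algebraically dependent. Let $P\ne0$ be a polynomial on $\R^N$ of least degree that vanishes on the model. By analyticity it vanishes for all real $w_r$ and $H_r$. Hence $P_a(v)=P((k^av(k))_k)$ also vanishes on the model, for every real $a$.

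The vectors $(k^{2+a})_k$ span $\R^N$. So for some $a$ the derivative of $P_a$ in the direction $v_1$ is a nonzero polynomial. It has lower degree and thus does not vanish on the model. Consequently $P_a(v+wv_1)\ne0$ for some $v$ in the model and some $w>0$.

We now apply Wijsman's method \cite{Wijsman} to the characteristic function. For $\xi\in(0,\infty)^N$ let $R_\xi=2\sum_k\xi_k|1+z+\dots+z^{k-1}|^2$. Let $\rho\ge0$ be nonzero, smooth and compactly supported in $(0,\infty)^N$, and put
$$
g(x)=\int\cos\bigl(o(R_\xi)^\top x\bigr)\,P_a(\partial)\rho(\xi)\,d\xi .
$$
This function is bounded. The variance of $o(R_\xi)^\top X$ is $2\xi^\top v$, so integration by parts gives
$$
\E_vg=P_a(v)\int e^{-\xi^\top v}\rho(\xi)\,d\xi .
$$
For small $c>0$ the test $\beta+cg$ is exact, and it is informative by \eqref{eq:equiv}.

(b) Let $\phi$ be exact. The function $v\mapsto\E_v\phi$ is real analytic on the open convex set where the covariance matrix is positive definite. By \eqref{eq:equiv} it suffices to show that it is constant. Let $P$ be a homogeneous term of positive degree in its Taylor series at $v_0(k)=k$. If $v$ has $m-1$ components, then $\E_{v_0+tv}\phi=\beta$ for $t\ge0$, so $P(v)=0$.

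As in Lemma~\ref{lem:relation}, let $x_{k,r}$ be the monomial in variables $x_{p,r}$, $p\le N$, given by the factorization of $k$. Put $F(w,x)=(\sum_{r<m}w_rx_{k,r})_{k\le N}$. The polynomial $P\circ F$ vanishes whenever $x_{p,r}=p^{2H_r}$. By unique factorization, distinct monomials become distinct exponential functions of $(H_r)$, and these are linearly independent. So $P\circ F=0$. To conclude that $P=0$, we show that $DF$ is onto at some point. This is Terracini's tangent space argument.

Take all $w_r=1$, and let $(a_k)$ be orthogonal to the range of $DF$. Then the polynomial $A(x)=\sum_ka_kx_k$ and its gradient vanish at the $m-1$ points $x_{\cdot,r}$. Suppose that $A$ is not constant, and let $p$ be the largest prime whose variable occurs in it. Then $\partial A/\partial x_p$ is a nonzero combination of the monomials $x_k$ with $k\le N/p$ and no prime factor above $p$. These span a space of dimension at most $C(N)\le m-1$. For generic points, no nonzero element of any of these finitely many spaces vanishes at all $m-1$ points. So $A$ is constant, and hence zero. Thus $DF$ is onto at generic points.

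(c) McNew \cite[Theorems~1.2 and~1.5]{McNew} proved that $C(N)$ and $\max_y\Sm(N,y)/\pi(y)$ are asymptotic to the same explicit function, which has the stated order. The maximizing $y$ tends to infinity, because $\Sm(N,y)$ is at most a power of $\log N$ for bounded $y$. We may therefore replace $\pi(y)$ by $\pi(y)+1$, and (a) and (b) give the claim.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The two main properties of the Student interval, exact coverage and oracle precision, can both be kept when the scales and the Hurst indices are unknown. The procedure is randomized, and the second property holds asymptotically, for distinct indices. What must be known is the number of components. Proposition~\ref{prop:over} shows that an upper bound for it is not enough.

Theorem~\ref{thm:main} does not provide a method for realistic sample sizes. Its constants are very large, and for small $N$ the test is the trivial one. It would be useful to find a simple exact procedure, at least for one component, and to decide whether randomization can be avoided. We have not treated exact inference for the scales. Proposition~\ref{prop:exactify} uses only stationarity, so it is available for other Gaussian time series whose autocovariances satisfy polynomial relations.

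\end{document}
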